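# A Short Proof of the Learning Rate of Functional Partially Linear Support Vector Machines, with a Correction for the Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhao and Lian (2022) state two main results for support vector machines with a functional predictor and a sparse linear part: an overall learning rate, and an oracle rate for the linear part. We prove the first at full strength from one elementary lemma and Markov's inequality, with no peeling and no concentration inequality for suprema. The second cannot be proved as stated, because it is false. We give a fixed, bounded distribution that satisfies all of its assumptions and for which the error of the linear part is essentially $n^{-1/3}$, not $n^{-1/2}$, along a subsequence. Under one further assumption, the same lemma gives a corrected bound, with an additional term due to observations near the margin.

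**Keywords:** Contraction inequality; Convergence rate; Incidental parameters; Support vector classification.

## 1. Introduction

A support vector machine can classify from a curve and a long vector of covariates together. Given i.i.d. observations $(X_i,\mathbf z_i,y_i)\in L^2([0,1])\times\mathbb R^p\times\{-1,1\}$ and the hinge loss $h(x)=(1-x)_+$, let $(\widehat f,\widehat{\boldsymbol\beta})$ minimize

$$\mathcal L(f,\boldsymbol\beta)=\frac1n\sum_{i=1}^n h\big(y_i(\langle X_i,f\rangle+\mathbf z_i^{\mathrm T}\boldsymbol\beta)\big)+\lambda_1\|f\|^2+\lambda_2\|\boldsymbol\beta\|_1 .$$

Zhang, Zhao and Lian (2022), henceforth ZZL, give the overall rate of this estimator in their Theorem 1. Their proof uses a ratio-type empirical process, Adamczak's inequality, Orlicz norms of maxima, and Young's inequality for operators. The closest earlier result, by Xia et al. (2021), treats a kernel model without a source condition, using Talagrand's inequality and peeling over three radii. Theorem 2 of ZZL asserts that $\widehat{\boldsymbol\beta}$ converges as fast as if the functional part were known. Müller and van de Geer (2015) proved such a result for least squares.

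Our contributions are as follows.

- We give a short proof of Theorem 1 of ZZL, for every source exponent and margin exponent. We leave part of the lasso penalty inside the supremum of the empirical process. The expectation of that supremum is then small enough for Markov's inequality on a single ball.
- We disprove Theorem 2 of ZZL.
- We prove a replacement for it, which is necessarily weaker. It recovers the oracle rate for Gaussian predictors whose eigenvalues decay fast enough.

The individual tools are known. Contraction with an additive term is due to Meir and Zhang (2003), and offset processes were developed by Liang et al. (2015). Localization by convexity appears in Müller and van de Geer (2015) and, for Lipschitz losses, in Chinot et al. (2020). The norm we use is standard in ridge regression (Caponnetto and De Vito, 2007), and soft-thresholded noise is standard in the analysis of the lasso (Oymak et al., 2013). The counterexample is an incidental parameter effect in the sense of Neyman and Scott (1948). Chiang and Wu (2026) study a related bias in panel quantile regression.

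Section 2 contains the whole proof of the overall rate. Section 3 proves the corrected rate for the linear part. Section 4 gives the counterexample and treats Gaussian predictors. Section 5 concludes with the reproducing kernel Hilbert space (RKHS) setting.

## 2. Overall rate in the $L^2$ space

Let $\Gamma=E[X\otimes X]\ne0$ be fixed, with eigenvalues $s_j$. The dimension $p\ge2$ and the rest of the distribution may vary with $n$. The constants in the assumptions and the generic constants $c,C>0$ do not. We write $P$ and $P_n$ for the population and empirical measures.

Let $F_0=(f_0,\boldsymbol\beta_0)$ be the target. For a deviation $\theta=(v,\mathbf b)=(f-f_0,\boldsymbol\beta-\boldsymbol\beta_0)$, put

$$\eta=1-y(\langle X,f_0\rangle+\mathbf z^{\mathrm T}\boldsymbol\beta_0),\qquad t_\theta=y(\langle X,v\rangle+\mathbf z^{\mathrm T}\mathbf b),\qquad \ell_\theta=(\eta-t_\theta)_+-\eta_+ .$$

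The excess risk is $\gamma(\theta)=P\ell_\theta$, and the squared error is $d(\theta)^2=\|\Gamma^{1/2}v\|^2+\|\mathbf b\|^2$. The assumptions are those of ZZL.

**(A1)** The sample is i.i.d., and $F_0$ minimizes the expected hinge loss.

**(A2)** $\|X\|$ and each $z_j$ are sub-Gaussian.

**(A3)** $\|\Gamma^{-r}f_0\|\le C$ for some $r\in[0,1/2]$, and $\boldsymbol\beta_0$ has at most $s$ nonzero entries.

**(A4)** $Pt_\theta^2\asymp d(\theta)^2$, and for some $\xi\ge2$ we have $\gamma(\theta)\ge C_1(Pt_\theta^2)^{\xi/2}$ whenever $Pt_\theta^2\le C_2$.

ZZL state the equivalence in (A4) locally, which makes no difference for quadratic forms.

Let $\mathcal R(u)^2=n^{-1}\sum_j\min\{s_j,u^2\}$, let $u_n>0$ solve $\mathcal R(u_n)=u_n^{2+2r}$, and set

$$\varepsilon_n=u_n^{1+2r},\qquad \rho_n=\varepsilon_n+\sqrt{s\log p/n}.$$

Since $\sum_js_j<\infty$, we have $u_n\to0$. For large $n$, the definitions and dominated convergence give

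$$n\varepsilon_n^2=\sum_j\min\{s_j/u_n^2,1\}\ge1,\qquad \varepsilon_n^2\le u_n\varepsilon_n=\mathcal R(u_n)=o(n^{-1/2}).\tag{1}$$

**Theorem 1** *Assume (A1)–(A4). Let $\lambda_1=A_1u_n^2$ and $\lambda_2=A_2\sqrt{\log p/n}$, where $A_1>0$ is any constant and $A_2$ is a sufficiently large constant. Then $d(\widehat\theta)^2\le C\gamma(\widehat\theta)^{2/\xi}$ with probability tending to one, and*

$$\gamma(\widehat\theta)+\lambda_1\|\widehat v\|^2+\lambda_2\|\widehat{\mathbf b}\|_1=O_p\big(\rho_n^{\xi/(\xi-1)}\big).$$

*In particular, both $d(\widehat\theta)^2$ and $\gamma(\widehat\theta)^{2/\xi}$ are $O_p\big((u_n^{2+4r}+s\log p/n)^{1/(\xi-1)}\big)$. If $s_j\asymp j^{-\alpha}$ with $\alpha>1$, then $\varepsilon_n\asymp n^{-\frac{\alpha(1+2r)}{2(\alpha(1+2r)+1)}}$.*

The proof needs one lemma. Put $\Lambda=\Gamma+\lambda_1I$ and

$$N(\theta)^2=\|\Lambda^{1/2}v\|^2+\|\mathbf b\|^2=d(\theta)^2+\lambda_1\|v\|^2 .$$

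**Lemma 1** *Let $\phi$ be a 1-Lipschitz function with $\phi(0)=0$, which may also depend on the observation. Let $\psi$ be a deterministic bounded continuous function on a bounded set $\Theta$. Then*

$$E\sup_{\Theta}\big\{(P-P_n)\phi(t_\theta)-\psi(\theta)\big\}\le E\sup_{\Theta}\Big\{G\,N(\theta)+H\|\mathbf b\|+\frac{\lambda_2}4\|\mathbf b\|_1-\psi(\theta)\Big\},$$

*where $G,H\ge0$ are random variables with $EG^2=\frac4nE\|\Lambda^{-1/2}X\|^2$ and $EH^2\le C/n$.*

**Proof of Lemma 1.** Introduce an independent copy of the sample and independent random signs $\sigma_i$, and assign half of $\psi$ to each sample. This bounds the left side by

$$E\sup_\Theta\Big\{\frac2n\sum_i\sigma_i\phi_i(t_{\theta,i})-\psi(\theta)\Big\}.$$

For any bounded function $A$ and a single sign $\sigma$,

$$\begin{aligned}E_\sigma\sup_\theta\{A(\theta)+\sigma\phi(t_\theta)\}&=\tfrac12\sup_{\theta,\theta'}\{A(\theta)+A(\theta')+\phi(t_\theta)-\phi(t_{\theta'})\}\\&\le\tfrac12\sup_{\theta,\theta'}\{A(\theta)+A(\theta')+|t_\theta-t_{\theta'}|\}=E_\sigma\sup_\theta\{A(\theta)+\sigma t_\theta\}.\end{aligned}$$

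So the $\phi_i$ can be removed one at a time. The sum becomes $\langle\bar X,v\rangle+\bar{\mathbf z}^{\mathrm T}\mathbf b$, where $(\bar X,\bar{\mathbf z})=\frac2n\sum_i\sigma_iy_i(X_i,\mathbf z_i)$.

Set $G=\|\Lambda^{-1/2}\bar X\|$ and $H^2=\sum_j(|\bar z_j|-\lambda_2/4)_+^2$. The Cauchy–Schwarz inequality gives

$$\langle\bar X,v\rangle\le G\,N(\theta),\qquad \bar{\mathbf z}^{\mathrm T}\mathbf b\le H\|\mathbf b\|+\frac{\lambda_2}4\|\mathbf b\|_1.\tag{2}$$

Expanding the square gives $EG^2$. By (A2), $\Pr(|\bar z_j|>x)\le2e^{-cnx^2}$. Hence, once $cA_2^2\ge16$,

$$EH^2\le p\int_0^\infty4x\,e^{-cn(x^2+\lambda_2^2/16)}\,dx\le\frac2{cn}.\qquad\square$$

**Proof of Theorem 1.** We bound the risk, the penalty and the noise in turn.

Since $\gamma$ is convex and $\gamma(0)=0$, (A4) gives $\gamma\ge c\min\{d^\xi,d\}$ everywhere. One of $d(\theta)$ and $\sqrt{\lambda_1}\|v\|$ is at least $N(\theta)/2$, so

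$$\gamma(\theta)+\lambda_1\|v\|^2\ge c_0\min\{N(\theta)^\xi,N(\theta)\}.\tag{3}$$

The scalar inequality $x^r(x+\lambda_1)^{-1/2}\le\lambda_1^{r-1/2}$ and (A3) give $\lambda_1\|\Lambda^{-1/2}f_0\|\le C\varepsilon_n$. Sparsity gives $\|\boldsymbol\beta_0+\mathbf b\|_1-\|\boldsymbol\beta_0\|_1\ge\|\mathbf b\|_1-2\sqrt s\|\mathbf b\|$. Moving from $F_0$ to $F_0+\theta$ therefore increases the penalty by at least

$$\lambda_1\|v\|^2+\lambda_2\|\mathbf b\|_1-C\rho_nN(\theta).$$

For a radius $D>0$, let

$$Z=\sup_{N(\theta)\le D}\Big\{(P-P_n)\ell_\theta-\frac{\lambda_2}4\|\mathbf b\|_1\Big\}\ge0 .$$

By (1), $E\|\Lambda^{-1/2}X\|^2=\sum_js_j/(s_j+\lambda_1)\le Cn\varepsilon_n^2$. Lemma 1 thus gives $EZ\le C\varepsilon_nD$. By Markov's inequality, with probability at least $1-C/M$,

$$\mathcal L(F_0+\theta)-\mathcal L(F_0)>\gamma(\theta)+\lambda_1\|v\|^2+\tfrac34\lambda_2\|\mathbf b\|_1-M\rho_nD\quad\text{whenever }N(\theta)\le D.\tag{4}$$

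Suppose $\rho_n\to0$, and take $D=(M\rho_n/c_0)^{1/(\xi-1)}$, which is eventually at most 1. By (3), the right side of (4) is nonnegative on the sphere $N(\theta)=D$. Since $\mathcal L$ is convex, $N(\widehat\theta)<D$. The left side of (4) is nonpositive at $\widehat\theta$, which gives the stated rate.

By passing to subsequences, it remains only to cover the degenerate case $\rho_n\ge c$. Since $\gamma(-F_0)\le1$, we have $d(F_0)\le C$. Apply the bound on $Z$ with $\phi=h-1$ and a constant radius $D$. With probability tending to one,

$$\mathcal L(F)\ge\gamma(F-F_0)+\lambda_1\|f\|^2-1\quad\text{for all }F=(f,\boldsymbol\beta)\text{ with }N(F)\le D.$$

For large $D$ the right side exceeds $\mathcal L(0)=1$ on the sphere, so the minimizer is inside the ball. Hence $\gamma(\widehat\theta)+N(\widehat\theta)\le C$. Also $\lambda_2\|\widehat{\mathbf b}\|_1\le1+\lambda_2\sqrt s\|\boldsymbol\beta_0\|\le C\rho_n$, so the rate holds again.

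In both cases $d(\widehat\theta)\le C$ with probability tending to one, and then $d(\widehat\theta)^\xi\le C\gamma(\widehat\theta)$. The last assertion follows from $\sum_j\min\{j^{-\alpha},u^2\}\asymp u^{2-2/\alpha}$. $\square$

## 3. Corrected rate for the linear part

From now on $\xi=2$ and $s\ge1$. ZZL add two assumptions, in which $\delta(\cdot)$ is the Dirac function.

**(B1)** The functions $g_{0j}=\arg\min_gE[\delta(\eta)(z_j-\langle X,g\rangle)^2]$ satisfy $\max_j\|g_{0j}\|\le C$. Write $\mathbf g_0=(g_{01},\dots,g_{0p})^{\mathrm T}$.

**(B2)** Whenever $\|\Gamma^{1/2}v\|+\|\mathbf b\|\le\delta_n:=Cn^{-1/4}$,

$$\gamma(v-\mathbf g_0^{\mathrm T}\mathbf b,\mathbf b)-\gamma(v,0)\ge c_1\|\mathbf b\|^2-\delta_n^2\|\mathbf b\|.$$

Their Theorem 2 claims that (A1)–(A4), (B1), (B2) and $u_n^2=O(\sqrt{\log p/n})$ imply

$$\|\widehat{\mathbf b}\|=O_p\big(\sqrt{s\log p/n}\big),\qquad\|\widehat{\mathbf b}\|_1=O_p\big(s\sqrt{\log p/n}\big).\tag{5}$$

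The argument fails at the first empirical process bound after their equation (8). There, contraction is used to replace a difference of the form $h(a_f+b_{\boldsymbol\beta})-h(a_f)$ by $b_{\boldsymbol\beta}$, under a supremum over both $f$ and $\boldsymbol\beta$. Contraction requires a comparison of increments between parameter values. When only $f$ changes, the first expression changes and the second does not.

Their argument also applies (B2) at a point that is not shown to lie in its neighborhood. We add an assumption for that purpose.

**(B3)** $\|\Gamma^{1/2}\mathbf g_0^{\mathrm T}\mathbf b\|\le C\|\mathbf b\|$ for all $\mathbf b$.

To describe the term missing from (5), define

$$K=\|\Lambda^{-1/2}X\|,\qquad\tau=\varepsilon_nK+\frac{\varepsilon_n^2}{\lambda_2}\|\mathbf z\|_\infty,\qquad\chi=1\{|\eta|\le\tau\log n\},\qquad\omega_n^2=\frac1nE[\chi K^2].$$

Thus $n\omega_n^2$ is the part of the effective dimension $EK^2$ carried by observations near the margin. In particular, $\omega_n\le C\varepsilon_n$.

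**Theorem 2** *In the setting of Theorem 1 with $\xi=2$, assume (B1)–(B3) and $u_n^2=O(\sqrt{\log p/n})$. For $A_2$ sufficiently large given $A_1$,*

$$\|\widehat{\mathbf b}\|^2+\lambda_2\|\widehat{\mathbf b}\|_1=O_p\Big(\frac{s\log p}n+\varepsilon_n\omega_n\Big).$$

*Hence (5) holds if $\varepsilon_n\omega_n=O(s\log p/n)$.*

**Proof of Theorem 2.** If $\varepsilon_n^2\le s\log p/n$, Theorem 1 suffices. Otherwise it gives $N(\widehat\theta)=O_p(\varepsilon_n)$ and $\lambda_2\|\widehat{\mathbf b}\|_1=O_p(\varepsilon_n^2)$. The inequalities below hold with probability tending to one.

We use the comparison point of ZZL, namely $\widetilde\theta=(\widehat v+g,0)$ with $g=\mathbf g_0^{\mathrm T}\widehat{\mathbf b}$. By (B1) and (1), $\sqrt{\lambda_1}\|g\|\le Cu_n\|\widehat{\mathbf b}\|_1=O_p(\varepsilon_n)$. With (B3), this gives $N(\widetilde\theta)=O_p(\varepsilon_n)=o_p(n^{-1/4})$. So (B2) applies to $\gamma(\widehat\theta)-\gamma(\widetilde\theta)$.

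By (1) and the condition on $u_n$, the ridge penalties satisfy

$$\lambda_1\big(\|\widehat f+g\|^2-\|\widehat f\|^2\big)\le C\Big\{\lambda_1+\sqrt{\lambda_1}\big(N(\widehat\theta)+N(\widetilde\theta)\big)\Big\}\|\widehat{\mathbf b}\|_1\le\frac{\lambda_2}4\|\widehat{\mathbf b}\|_1.$$

The inequality $\mathcal L(F_0+\widehat\theta)\le\mathcal L(F_0+\widetilde\theta)$ therefore yields

$$c_1\|\widehat{\mathbf b}\|^2+\tfrac34\lambda_2\|\widehat{\mathbf b}\|_1\le(P-P_n)(\ell_{\widehat\theta}-\ell_{\widetilde\theta})+C\sqrt s\,\lambda_2\|\widehat{\mathbf b}\|.\tag{6}$$

As in Knight (1998), split the loss into a linear term and a remainder:

$$\ell_\theta=-1\{\eta>0\}\,t_\theta+\varphi(t_\theta).\tag{7}$$

Here $\varphi(t)=(t-\eta)_+$ if $\eta>0$, and $\varphi(t)=(\eta-t)_+$ otherwise. It is nonnegative and 1-Lipschitz, and it vanishes for $|t|\le|\eta|$.

The linear term contributes $(P_n-P)[1\{\eta>0\}y(\mathbf z-\langle X,\mathbf g_0\rangle)]^{\mathrm T}\widehat{\mathbf b}$ to (6). The vector in brackets has sub-Gaussian coordinates. As in (2), this contribution is at most $\frac{\lambda_2}4\|\widehat{\mathbf b}\|_1+O_p(n^{-1/2})\|\widehat{\mathbf b}\|$.

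For $\theta\in\{\widehat\theta,\widetilde\theta\}$ we have $|t_\theta|\le KN(\theta)+\|\mathbf z\|_\infty\|\mathbf b\|_1\le\tau\log n$ at every value of $(X,\mathbf z,y)$. Hence $\varphi(t_\theta)=\varphi(\chi t_\theta)$. Apply Lemma 1 to $\pm\varphi$, with predictors $(\chi X,\chi\mathbf z)$, the same $\Lambda$, and

$$\Theta=\{N\le M\varepsilon_n\},\qquad\psi(\theta)=\frac{c_1}2\|\mathbf b\|^2+\frac{\lambda_2}4\|\mathbf b\|_1.$$

Both suprema are nonnegative and have expectation at most $2M\varepsilon_n\omega_n+EH^2/(2c_1)$. Since $\psi(\widetilde\theta)=0$, the remainder contributes at most $\psi(\widehat\theta)+O_p(\varepsilon_n\omega_n+1/n)$. So (6) becomes

$$\frac{c_1}2\|\widehat{\mathbf b}\|^2+\frac{\lambda_2}4\|\widehat{\mathbf b}\|_1\le O_p(\sqrt s\,\lambda_2)\|\widehat{\mathbf b}\|+O_p(\varepsilon_n\omega_n+1/n),$$

and the result follows. $\square$

## 4. Discussions on the additional term

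We first show that the term $\varepsilon_n\omega_n$ cannot be deleted, and then bound it for Gaussian predictors.

The idea of the counterexample is to give some observations near the margin a direction of $X$ almost to themselves. The functional coefficient moves them onto the margin at little cost. They then drop out of the estimating equation for $\boldsymbol\beta$, which becomes biased.

**Theorem 3** *Let $p\ge2$ with $\log p=O(\log n)$. There is a distribution with $\|X\|$ and $\|\mathbf z\|_\infty$ bounded that satisfies (A1)–(A4), (B1)–(B3) and $u_n^2=O(n^{-1/2})$, with $r=0$, $\xi=2$ and $s=1$, and has the following property. For any constants $A_1,A_2$ allowed in Theorem 1, along a sequence of sample sizes,*

$$\Pr\Big(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|_1\ge c\,n^{-1/3}(\log\log n)^{-2}\Big)\to1.$$

*For $p=2$ the distribution does not depend on $n$, and both claims in (5) fail.*

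**Proof of Theorem 3.** *Construction.* For $k\ge1$ let $n_k=2^{100^k}$ and $\pi_k=c_*k^{-2}n_k^{-1/3}$, where $c_*$ makes $\sum_k\pi_k=1$. Partition the positive integers into blocks $I_k$ of size $n_k^3$. For $j\in I_k$ put $q_j=\pi_k/n_k^3$ and $w_j=n_k^{-1/3}$. Then

$$\sum_jq_j=1,\qquad\sum_jq_j/w_j<\infty.\tag{8}$$

Let $e_0,e_1,\dots$ be an orthonormal basis, and write $v_j=\langle v,e_j\rangle$. Take the following variables, all independent:

- an index $J$ with $\Pr(J=j)=q_j$;
- random signs $y,\sigma_0,\sigma_1,\dots$;
- uniform variables $\zeta$ on $[-1,1]$, $T_A$ on $[-3,5]$, and $T_B$ on $[0,2/Ew_J]$.

Set $(X,\mathbf z)=y(U,\mathbf V)$, where one of three types is chosen independently, each with probability $1/3$. The last column of the table refers to $f_0=e_0$ and $\boldsymbol\beta_0=(1,0,\dots,0)^{\mathrm T}$.

| Type | $U$ | $\mathbf V$ | $\eta$ |
|---|---|---|---|
| A | $0$ | $(T_A,\sigma_2,\dots,\sigma_p)$ | $1-T_A$ |
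| B | $T_Be_0+\sum_{j\ge1}\sqrt{q_j}\,\sigma_je_j$ | $0$ | $1-T_B$ |
| C | $-w_J\zeta e_0+\sigma_0e_J$ | $(1,0,\dots,0)$ | $w_J\zeta$ |

*The assumptions.* Boundedness, $EX=0$, (A2) and (A3) are immediate, and $u_n^2=\mathcal R(u_n)\le Cn^{-1/2}$. The operator $\Gamma$ is diagonal, with eigenvalue $2q_j/3$ at $e_j$ for $j\ge1$. The cross moments of $U$ and $\mathbf V$ vanish, so $Pt_\theta^2\asymp d(\theta)^2$.

We have

$$E[T_A1\{T_A<1\}]=-\tfrac12=-\Pr(\zeta>0),\qquad E[T_B1\{T_B<1\}]=\tfrac14Ew_J=E[w_J\zeta_+].$$

Together with the symmetry of the signs, these give $E[1\{\eta>0\}(U,\mathbf V)]=0$. By (7), $\gamma(\theta)=P\varphi(t_\theta)\ge0$, which is (A1).

On types A and B, $t_\theta=xT+S$. Here $(x,T)$ is $(b_1,T_A)$ or $(v_0,T_B)$, and $S$ is a weighted sum of signs independent of $T$. The range of $T$ contains $[0,2]$. If $|x|,|S|\le1/4$, the integral of $\varphi(t_\theta)$ over that range equals $(x+S)^2/(2+2x)$. Since $S$ is symmetric and $ES^4\le3(ES^2)^2$,

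$$E\big[(x+S)^21\{|S|\le1/4\}\big]\ge\tfrac12(x^2+ES^2)\quad\text{when }ES^2\le1/96.$$

For small $d(\theta)$, types A and B therefore contribute at least $c\|\mathbf b\|^2$ and $c\|\Gamma^{1/2}v\|^2$ to $P\varphi(t_\theta)$. This proves (A4).

By (8), $\eta$ has a bounded density that is continuous at zero, and the expectations in (B1) are finite. On types A and B, $z_jX=0$. On type C at $\eta=0$, $U=\sigma_0e_J$ has mean zero. Thus $E[\delta(\eta)z_jX]=0$ and $\mathbf g_0=0$, which gives (B1) and (B3).

For (B2), consider $\gamma(v,\mathbf b)-\gamma(v,0)$ for small $\|\mathbf b\|$. Type A contributes at least $b_1/6+c\|\mathbf b\|^2$, and type B contributes zero. On type C the loss is $(Y-b_1)_+$, where

$$Y=(1+v_0)w_J\zeta-\sigma_0v_J.$$

Since $Y$ is symmetric, $E(Y-b_1)_+-EY_+\ge-b_1/2$. So type C contributes at least $-b_1/6$, and (B2) holds even without its negative term.

*The lower bound.* Let $n=n_k$ and $k\to\infty$. The blocks before $I_k$ contain at most $2n^{0.03}$ indices, so

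$$nu_n^4\le(1+2n^{0.03})u_n^2+\sum_{l\ge k}\pi_l\le C\pi_k,\qquad\text{and hence}\qquad n\lambda_1\le Cn^{1/3}/k.\tag{9}$$

By Theorem 1, we may assume $|\widehat v_0|\le1/2$. The optimality conditions provide $a_i\in[0,1]$, equal to 1 if $\eta_i>t_{\widehat\theta,i}$ and to 0 if $\eta_i<t_{\widehat\theta,i}$, such that

$$\frac1n\sum_ia_iU_i=2\lambda_1\widehat f,\qquad\frac1n\sum_ia_iV_{i1}\ge-\lambda_2.\tag{10}$$

We bound the second sum from above in three parts. We use a standard consequence of the Dvoretzky–Kiefer–Wolfowitz inequality: for any event $B$ and real variable $T$, the supremum of $|(P_n-P)(B\cap\{T\in I\})|$ over intervals $I$ has expectation at most $Cn^{-1/2}$.

First consider type A. Here $a_i=1\{T_{A,i}<1\}$ unless $|T_{A,i}-1|\le5\|\widehat{\mathbf b}\|_1$. These observations contribute at most

$$-\tfrac16+C\|\widehat{\mathbf b}\|_1+O_p(n^{-1/2}).\tag{11}$$

Next consider type C with $J$ in a block before $I_k$. Here $a_i\le1\{Y_i\ge\widehat b_1\}$, with $Y_i$ evaluated at $\widehat v$. For fixed $\theta$ with $|v_0|\le1/2$, the law of $Y$ given $J=j$ is symmetric with density at most $1/w_j$. Hence $\Pr(Y\ge b_1\mid J=j)\le\frac12+|b_1|/w_j$. For each value of $(J,\sigma_0)$, the event $Y\ge b_1$ restricts $\zeta$ to an interval. Summing over these values and using (8), the contribution is at most

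$$\tfrac16(1-\pi_k)+C\|\widehat{\mathbf b}\|_1+O_p(n^{-0.47}).\tag{12}$$

Finally consider the remaining observations of type C. With probability tending to one:

- all have $J\in I_k$, because $n\sum_{l>k}\pi_l\to0$;
- there are at most $n\pi_k$ of them, because the expected number in $I_k$ is $n\pi_k/3\to\infty$;
- their indices $J$ are distinct, because $n^2/|I_k|\to0$.

Let $i$ be one of them, with $J_i=j$. The only other observations with an $e_j$ component are of type B, so the first equation in (10) gives

$$a_i\le2n\lambda_1\sigma_{0,i}\widehat v_j+n\sqrt{q_j}.$$

If $a_i>0$, then $Y_i\ge\widehat b_1$, so $\sigma_{0,i}\widehat v_j\le2n^{-1/3}+|\widehat b_1|$. By (9),

$$a_i\le\frac Ck\big(1+n^{1/3}\|\widehat{\mathbf b}\|_1\big)+n^{-1/2}.$$

These observations therefore contribute at most $o(\pi_k)+C\|\widehat{\mathbf b}\|_1$.

Add this to (11) and (12), and use (10) and $\lambda_2=o(\pi_k)$. We obtain

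$$\pi_k/6\le C\|\widehat{\mathbf b}\|_1+o_p(\pi_k).$$

Since $k\le\log\log n$, the theorem follows. $\square$

By (9), $\varepsilon_n\le Cn^{-1/3}$ along this sequence. So for $p=2$, the bounds on $\|\widehat{\mathbf b}\|$ in Theorems 1 and 2 are attained up to a factor $(\log\log n)^2$.

We now turn to Gaussian predictors, the setting in which ZZL discuss (B2).

**Proposition 1** *Assume the hypotheses of Theorem 2 other than (B3). Suppose that $(X,\mathbf z)$ is Gaussian given $y$, that $\Pr(y=\pm1)\ge c$, and that $\operatorname{Var}(\eta\mid y)\ge c$. Then (B3) holds and*

$$\varepsilon_n\omega_n\le Cn^{1/4}\varepsilon_n^3(\log n)^{5/4}.$$

*In particular, (5) holds if $s_j\asymp j^{-\alpha}$ with $\alpha(1+2r)>5$.*

**Proof of Proposition 1.** The quadratic form $Q(\theta)=E[\delta(\eta)t_\theta^2]$ is the second derivative of $x\mapsto\gamma(x\theta)$ at zero. So $Q\ge cd^2$ by (A4). Regressing $t_\theta$ on $\eta$ given $y$ shows that $Q(\theta)\le CPt_\theta^2$. By (B1), $\mathbf g_0$ is an orthogonal projection for this form, so $Q(\mathbf g_0^{\mathrm T}\mathbf b,0)\le Q(0,\mathbf b)$. These three inequalities give (B3).

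By Gaussian tail bounds, outside an event of probability $n^{-2}$ we have $K\le C\varepsilon_n\sqrt{n\log n}$ and $\|\mathbf z\|_\infty\le C\sqrt{\log(np)}$. These imply $\tau\le C\varepsilon_n^2\sqrt{n\log n}$. Since $\eta$ has a bounded density and $(EK^4)^{1/2}\le Cn\varepsilon_n^2$,

$$n\omega_n^2\le C\big(n\varepsilon_n^2\log n\big)\big(\varepsilon_n^2\sqrt n\,(\log n)^{3/2}\big)+C\varepsilon_n^2.$$

By (1) the first term dominates, which gives the bound. If $\alpha(1+2r)>5$, then $\varepsilon_n\le Cn^{-5/12-c}$, so $\varepsilon_n\omega_n=o(1/n)$. $\square$

## 5. Discussions on the RKHS setting and an open case

We have proved the overall rate of ZZL under its original assumptions, and shown that those assumptions together with (B1) and (B2) do not give the oracle rate for the linear part.

Theorems 1 and 2 carry over to an RKHS penalty by the substitution that ZZL use. If $\mathcal K$ is the kernel operator and $f=\mathcal K^{1/2}g$, then $\langle X,f\rangle=\langle\mathcal K^{1/2}X,g\rangle$ and the penalty becomes $\lambda_1\|g\|^2$. One imposes the assumptions on the predictor $\mathcal K^{1/2}X$ and the coefficient $g$.

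For Gaussian predictors with $\alpha(1+2r)\le5$, our results give (5) only when $s\log p/n$ dominates the additional term. Our counterexample is not Gaussian, and we do not settle whether (5) holds throughout that range.
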